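# Recourse without nested information: a tower lower bound for approximate multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Wets obtained summable multipliers for convex recourse problems in which information increases from stage to stage. We examine what remains when the information is not nested. The problems considered are linear, with bounded random costs and nonrandom, bounded, strictly feasible constraints. Each decision sees some of finitely many independent observations.

For such problems, multipliers bounded by $M$ bring the dual value within $\varepsilon$ of the optimum, where $M$ depends only on $\varepsilon$, the constraints and the information pattern. Our main result is an example with 21 variables in which $M$ must be at least a tower of twos of height proportional to $\varepsilon^{-1/8}$. With the same constraints and cost function, estimating the optimal value under an unknown product distribution requires, in the worst case, a sample whose size is also a tower.

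## 1. Introduction

Let $\xi=(\xi_j)_{j\in J}$ be a finite family of independent random vectors, with joint law $\sigma$. Scalar decisions $u_1,\dots,u_N$ are to be taken, and decision $k$ *sees* the observations indexed by a set $S_k\subset J$. The sets $S_k$ form the *information pattern*. It is *nested* if $S_1\subset\dots\subset S_N$.

Let $\mathcal F_k$ be the sigma-field generated by the observations in $S_k$, and let $U\subset R^N$ be a product of compact intervals. Denote by $\mathcal U$ the set of *recourse functions*, that is, functions $u$ of $\xi$ with values in $U$ such that each $u_k$ is $\mathcal F_k$-measurable. The problem to be studied is:

**P** Minimize $E\{c\cdot u\}$ over all $u\in\mathcal U$ satisfying $Au\le b$ almost surely.

We assume throughout that $A$ and $b$ are nonrandom, that $c_k$ is $\mathcal F_k$-measurable with $|c_k|\le1$, and that $A\tilde u<b$ at some interior point $\tilde u$ of $U$.

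Apart from nesting, **P** satisfies every hypothesis placed on the separable problem of Rockafellar and Wets [1, §3A]. It is strictly feasible. It also has essentially complete recourse, since the polytope $D=\{u\in U\mid Au\le b\}$ and all its projections are nonrandom.

The dual problem is to maximize

$$\Phi(y)=\min_{u\in\mathcal U}E\{c\cdot u+y\cdot(Au-b)\}\tag{1.1}$$

over summable $y\ge0$. Call such a $y$ an *$\varepsilon$-multiplier* if $\Phi(y)\ge\min\mathbf P-\varepsilon$, and an *exact multiplier* if this holds with $\varepsilon=0$. Put

$$\delta(M)=\min\mathbf P-\max\{\Phi(y)\mid 0\le y_i\le M\text{ for all }i\}.$$

Both $\mathcal U$ and this set of functions $y$ are convex and weakly compact in $L^2$. The minimax theorem therefore gives

$$\delta(M)=\min\mathbf P-\min_{u\in\mathcal U}E\{c\cdot u+M\,V(u)\},\qquad V(u)=\sum_i(Au-b)_i^+ .\tag{1.2}$$

Thus $\delta(M)$ is also the error made in replacing the constraints by a penalty of $M$ per unit of violation.

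Define $T(0)=1$ and $T(i+1)=2^{T(i)}$, and let $\log^*M$ be the least $i$ with $T(i)\ge M$. We show in §2 that $\delta(M)=0$ for large $M$ if the pattern is nested. For any pattern, $\delta(M)\to0$ uniformly in $c$ and $\sigma$. The main result, in §3, is a single problem for which, with positive constants $\kappa,\kappa'$,

$$\kappa(\log^*M)^{-8}\le\delta(M)\le\kappa'(\log^*M)^{-6}\qquad(M\ge2).\tag{1.3}$$

Consequently, no extension of [1] to arbitrary patterns can bound $\varepsilon$-multipliers by a fixed number of iterated exponentials of $1/\varepsilon$. This is so in every $L^p$ norm with $p>1$, even though the example has an exact multiplier in $L^1$. In §4 we treat sampling and two other patterns. The results are asymptotic, and the constants have not been optimized.

The nested theory has been developed considerably since [1]; see Pennanen and Perkkiö [2]. For partially ordered information, Evstigneev, Vanaei and Zhitlukhin [3] obtain summable multipliers when each constraint belongs to an agent who has the information of all its participants and can restore it alone. Gladkov, Kolesnikov and Zimin [4, Example 2.11] show that overlapping marginals with densities may determine a singular joint measure. None of these results bounds the size of approximate multipliers from below.

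That question is related to the removal lemmas of graph theory, surveyed in [5]. The best lower bound we know how to extract from the literature comes from the graphs of Ruzsa and Szemerédi [6]. Applied to the constraint $u_1+u_2+u_3\le2$, with each decision seeing two of three observations, they force $M\ge\varepsilon^{-\kappa\log(1/\varepsilon)}$. The tower bound of Gowers [7] concerns regular partitions rather than removal. The arbitrarily large bounds of Alon and Shapira [8] use infinitely many forbidden graphs, whereas our system of inequalities is fixed and finite.

Our construction names the objects of each level by words indexed by the level below. This device is familiar from Stockmeyer's lower bounds in logic [9]. To carry it out with linear inequalities we use error-correcting codes and expanding graphs, obtained by the classical arguments of Gilbert [10] and Pinsker [11].

## 2. Basic results

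We first show that there is a uniform rate to be determined. Part (a) below is a standard application of Hoffman's error bound. Part (b) is a consequence of the following theorem of Austin and Tao [12], which extends work of Rödl and Schacht [13].

Fix an integer $d$ and a finite set of colors. A *coloring* of a finite set assigns a color to each sequence of at most $d$ distinct points. A property of colorings is *hereditary* if it is preserved by isomorphism and by restriction to subsets.

> *For every hereditary property and every $\eta>0$ there are an integer $h$ and a number $\eta'>0$ as follows. Suppose a coloring of a set of at least $h$ points has the property on all but a fraction $\eta'$ of the $h$-point subsets. Then some coloring of the whole set has the property and coincides with the given one on all but a fraction $\eta$ of the $d$-point subsets.*

**THEOREM 1.** *Fix $A$, $b$, $U$ and the information pattern.*

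(a) *If the pattern is nested, there is $M_0$ such that $\delta(M_0)=0$ for all costs and product laws admitted in §1.*

(b) *For any pattern and any $\varepsilon>0$, there is $M$ such that $\delta(M)\le\varepsilon$ for all such costs and laws.*

*Proof.* We use the $\ell^1$ norm on $R^N$.

(a) Let $D^k$ be the projection of $D$ on the first $k$ coordinates. Define $\rho:R^N\to D$ recursively, taking $\rho_k(u)$ to be the point nearest to $u_k$ in the interval

$$\{t\mid(\rho_1(u),\dots,\rho_{k-1}(u),t)\in D^k\}.$$

The endpoints of this interval are Lipschitz functions on the polytope $D^{k-1}$. Hence $\rho$ is Lipschitz, and it fixes $D$. Hoffman's bound [14] states that $\operatorname{dist}(u,D)\le H\,V(u)$ on $U$ for some constant $H$. It follows that $|\rho(u)-u|\le M_0V(u)$ on $U$ for some $M_0$.

Since $\rho_k$ depends only on $u_1,\dots,u_k$, nesting implies that $\rho$ maps $\mathcal U$ to feasible recourse functions. Now apply (1.2).

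(b) Let $\Delta$ be the diameter of $U$, let $m_0>0$ be the least component of $b-A\tilde u$, and fix $\lambda\in(0,1)$. Let $u$ attain the penalized minimum in (1.2). Comparison with $\tilde u$ gives $E\{V(u)\}\le\Delta/M$.

Round $(1-\lambda)u+\lambda\tilde u$, coordinate by coordinate, to a finite grid in $U$. Choose the grid so fine that rounding moves a point by at most $\lambda$ and changes each constraint by at most $\lambda m_0/2$. The resulting $u'\in\mathcal U$ lies in $D$ whenever $V(u)\le\lambda m_0/2$. Therefore

$$\sigma\{u'\notin D\}\le\frac{2\Delta}{M\lambda m_0}.\tag{2.1}$$

Write $J=\{1,\dots,d\}$ and represent the $\xi_j$ as functions of independent uniform variables on $[0,1]$. Divide $[0,1]$ into $n$ equal intervals. For large $n$, the function $u'$ agrees, outside a set of arbitrarily small measure, with a grid-valued $u''$ that respects the pattern and is constant on the $n^d$ cells.

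Take $d$ disjoint copies of $\{1,\dots,n\}$ and mark each point with the number of its copy. On each sequence having one point from each copy in $S_k$, in increasing order, record the value of $u''_k$. Fill all unused entries with a default value. This is a coloring with a fixed finite set of colors.

Consider the hereditary property that any $d$ points marked $1,\dots,d$ yield a recorded vector in $D$. The fraction of $h$-point subsets on which it fails is at most $h^d\Pr\{u''\notin D\}$. By (2.1), the quoted theorem applies with $\eta=\lambda d^{-d}$ once $M$ exceeds a bound independent of $c$ and $\sigma$.

The subsets with one point in each copy make up at least a fraction $d^{-d}$ of all $d$-point subsets. The new coloring thus agrees with the old one on all but a fraction $\lambda$ of them. In particular, each copy contains a point that has kept its mark. Substitute such a point for every point of that copy whose mark has changed, and read off the recorded values. This gives a function $\hat u$ that respects the pattern, always lies in $D$, and differs from $u'$ with probability at most $2\lambda$.

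By convexity and independence, $E\{\hat u\mid\xi\}$ is feasible for **P**. Hence

$$\delta(M)\le E|\hat u-u|\le\lambda(3\Delta+1),$$

and $\lambda$ is arbitrary. ∎

This proof supplies no explicit $M$ in (b). We do not know whether a tower of height polynomial in $1/\varepsilon$ always suffices.

## 3. A linear problem with slowly convergent dual values

**A. The constraints.** There are seven observations: an *even triple* $(x_1,x_2,s_1)$, an *odd triple* $(x_3,x_4,s_2)$, and one more, $r$. Each triple has a variable with range $[0,1]$ that sees just that triple.

Either triple may be designated *upper*. We then write it as $(x,x',t)$ and call its variable $z$. The other triple is *lower*; we write it as $(v_1,v_2,s)$ and call its variable $z_*$. For each of the two designations we introduce nine further variables, where $\nu=1,2$:

| Variable | Range | Observations seen |
|---|---|---|
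| $p_\nu$ | $[0,1]$ | $x,t,v_\nu,s$ |
| $q_\nu$ | $[0,1]$ | $x',v_\nu,s$ |
| $e_0,\ e_1$ | $[0,1]$ | $s,r$ |
| $\alpha$ | $[-1,1]$ | all except $r$ |
| $\beta_\nu$ | $[-1,1]$ | $x,x',t,v_\nu,r$ |

For each designation we require

$$\alpha+\beta_1+\beta_2\le e_0,\tag{3.1}$$

$$z\le z_*+\min(p_1,q_1)+\min(p_2,q_2)+\alpha+\beta_1+\beta_2+e_1.\tag{3.2}$$

Condition (3.2) abbreviates four linear inequalities. A last variable $\tau\in[0,1]$ sees only $x_1$ and must satisfy

$$\tau\le z_{\rm even},\tag{3.3}$$

where $z_{\rm even}$ is the variable of the even triple.

In all there are 21 variables and 11 inequalities, with coefficients $0,\pm1$. Set $\alpha=\beta_\nu=0$, $\tau=1/4$, and all other variables equal to $1/2$. This point is interior to $U$ and satisfies each inequality with slack at least $1/4$.

**B. Finite models.** The distributions will be built from the following objects. We write $Z_Q$ for the integers modulo $Q$.

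**LEMMA.** *Let $K\ge64$ be an integer, let $Q=K^2$, and let $X$ have $n$ points, where $K$ divides $n$.*

(a) *There are permutations $\pi_s$ of $X$, $s\in Z_Q$, such that for every $G\subset X$ with $|G|\le n/K$, at most $6K|G|$ pairs $(x,s)$ satisfy $x\in G$ and $\pi_sx\in G$.*

(b) *There are $2^{n/K}$ maps $X\to Z_Q$, any two of which agree at fewer than $n/K$ points.*

*Proof.* (a) Choose the permutations independently and uniformly. If $|G|=m$, any prescribed $6Km$ pairs in $G\times Z_Q$ all satisfy $\pi_sx\in G$ with probability at most $(m/n)^{6Km}$. Put $\theta=Km/n\le1$. The probability that some set of size $m\ge1$ fails is at most

$$\binom nm\binom{Qm}{6Km}\Big(\frac mn\Big)^{6Km}\le\Big[\frac{eK}{\theta}\Big(\frac{e\theta}6\Big)^{6K}\Big]^m\le(eK2^{-6K})^m .$$

These bounds sum to less than one.

(b) Put $m=n/K$. The fraction of maps agreeing with a given map at $m$ or more points is at most $\binom nmQ^{-m}\le(e/K)^m\le2^{-m}$. Choose the maps greedily. ∎

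**THEOREM 2.** *For each $L\in\{2,4,8,\dots\}$ there are independent, finitely valued observations and costs as in §1 for the system* (3.1)–(3.3) *with the following properties.*

(a) $\min\mathbf P=0$.

(b) *Some $u^L\in\mathcal U$ has expected cost at most $-2^{-30}L^{-7}$, satisfies* (3.1) *and* (3.2) *everywhere, and satisfies* (3.3) *outside an event of probability at most $1/T(L)$.*

*Proof.* **The distribution.** Put $K=64L$ and $Q=K^2$. Take disjoint sets $X_0,\dots,X_L$, called *levels*, of sizes

$$n_0=Q,\qquad n_{i+1}=2^{n_i/K}.$$

These sizes are increasing powers of two. Induction, using $2^{KT(i)}\ge2^{K-1}T(i+1)\ge K^2T(i+1)$ for the lower bound, gives

$$K^2T(i)\le n_i\le T(K+i).\tag{3.4}$$

On each $X_i$ with $i<L$ take permutations $\pi_s$ as in the lemma. On $X_L$ let every $\pi_s$ be the identity. By part (b) of the lemma, assign to each $x\in X_{i+1}$ a word $W(x,\cdot):X_i\to Z_Q$, so that the words of distinct points agree in fewer than $n_i/K$ places. Write $v\prec x$ if $v$ lies one level below $x$.

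The observations $s_1,s_2,r$ are uniform on $Z_Q$. Each of $x_1,x_2$ is obtained by choosing an even level uniformly and then a uniform point of that level. For $x_3,x_4$ we use the odd levels. Every available level has probability between $1/L$ and $2/L$.

Call a triple $(x,x',t)$ a *link of level $i$* if $x,x'\in X_i$ and $x'=\pi_tx$. This event has probability at most $1/n_i$.

**The costs.** The following variables have unit cost in the circumstances stated:

- $p_\nu$, when $v_\nu\prec x$ and $W(\pi_tx,v_\nu)\ne s$;
- $q_\nu$, when $v_\nu\prec x'$ and $W(x',v_\nu)=s$;
- $e_0$, when $r=s$;
- $e_1$, when $r=s+1$;
- $z_{\rm even}$, when the even triple is a link of level $0$.

The variable $\tau$ has cost $-\omega$ when $x_1\in X_L$, where $\omega=1/(2L^2Q)$. All other costs are zero. Each cost depends only on observations seen by its variable. The objective is

$$\Pi-\omega E\{\tau\,1_{x_1\in X_L}\},\tag{3.5}$$

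where $\Pi\ge0$ is the sum of the expected payments for the variables in the list.

**Feasible recourse functions have nonnegative cost.** Let $\mu_i$ be the law of the triple of the appropriate parity, conditioned on being a link of level $i$. Because each $\pi_t$ is a permutation, we have:

(3.6) Under $\mu_i$, each of the pairs $(x,t)$ and $(x',t)$ has its original law, conditioned on its first member lying in $X_i$.

Fix a feasible recourse function, and let $\zeta_i$ be the mean under $\mu_i$ of that triple's variable $z$. Links of level $0$ have probability at least $1/(L^2Q)$, so

$$\zeta_0\le L^2Q\,\Pi .\tag{3.7}$$

For $i<L$, draw an upper triple from $\mu_{i+1}$ and, independently, a lower triple from $\mu_i$. Denote the expectation by $E_i$. Average (3.1) with $r=s$, and average (3.2) with $r=s+1$. All the scenarios involved have positive probability under $\sigma$, so the inequalities hold at them.

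The mean of $\alpha$ is the same in both averages, because $\alpha$ does not see $r$. The mean of $\beta_\nu$ is also the same: by (3.6), in either case $r$ is uniform and independent of $(x,x',t,v_\nu)$. Hence

$$\zeta_{i+1}\le\zeta_i+\sum_{\nu=1}^2E_i\{\min(p_\nu,q_\nu)\}+E_i\{e_0(s,s)\}+E_i\{e_1(s,s+1)\}.\tag{3.8}$$

The last two terms equal $Q$ times the expected payments for $e_0$ and $e_1$.

Since $x'=\pi_tx$, exactly one of $p_\nu,q_\nu$ has unit cost in each scenario considered. By (3.6), the observations seen by either variable have their original law, conditioned only on the levels of two points. That conditioning event has probability at least $L^{-2}$. Thus $E_i\{\min(p_\nu,q_\nu)\}$ is at most $L^2$ times the expected payment for $p_\nu$ and $q_\nu$.

As $L^2\le Q$, we obtain $\zeta_{i+1}\le\zeta_i+Q\Pi$. Together with (3.3), (3.6) and (3.7), this yields

$$E\{\tau\,1_{x_1\in X_L}\}\le E\{\tau\mid x_1\in X_L\}\le\zeta_L\le(L^2+L)Q\,\Pi\le\Pi/\omega .$$

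So (3.5) is nonnegative.

**A recourse function that pays nothing.** We next satisfy (3.1) and (3.2) with $\Pi=0$, while keeping $z$ positive on all triples that are not links. Put

$$a_i=\frac1{32Q}\Big(1-\frac{24}K\Big)^i .$$

Since $24/K\le1/(2L)$, we have $a_L\ge a_0/2$. Give each of $p_\nu,q_\nu,e_0,e_1$ the value $0$ where it has unit cost and the value $1$ elsewhere. For either triple define

$$z(x,x',t)=\begin{cases}0&\text{on links},\\2a_i&\text{on all other triples with }x,x'\in X_i,\\2a_0&\text{if }x,x'\text{ lie in different levels.}\end{cases}$$

Then $\Pi=0$. It remains to define $\alpha$ and $\beta_\nu$. If the upper triple is a link, set them to zero; (3.1) and (3.2) then hold. From now on, fix an upper triple $(x,x',t)$ that is not a link.

If $x,x'$ lie in a common level $X_{i+1}$, let

$$G=\{v\in X_i\mid W(\pi_tx,v)=W(x',v)\}.$$

Then $|G|<n_i/K$, since $\pi_tx\ne x'$. In all other cases let $G=\emptyset$. From the definition of the costs, for each value $v\notin G$ of $v_\nu$ there is a residue $s(v)$ at which $p_\nu=q_\nu=1$.

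We claim that there are functions $\gamma_1(v,s)$ and $\gamma_2(v,s)$, bounded in absolute value by $a_0$, such that

$$\gamma_1(v_1,s)+\gamma_2(v_2,s)\le z_*(v_1,v_2,s)\quad\text{for every lower triple},\tag{3.9}$$

$$\frac1Q\sum_s\gamma_\nu(v,s)\ge\frac z2\quad\text{for }v\in G.\tag{3.10}$$

If $G$ is empty, take $\gamma_\nu=0$. Otherwise form a bipartite multigraph on two copies of $X_i$, joining $v$ in the first copy to $\pi_sv$ in the second by an edge labeled $s$. Each vertex meets exactly one edge of each label.

By the lemma, subsets $G_1,G_2$ of the two copies of $G$ span at most $6K(|G_1|+|G_2|)$ edges. Every nonempty subgraph of this kind therefore has a vertex of degree at most $12K$. List first all vertices outside the two copies of $G$. Then list the others, choosing each time a vertex of degree at most $12K$ in the subgraph that remains. Direct every edge toward its later endpoint. Each vertex in either copy of $G$ now has at most $12K$ outgoing edges.

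For $v\in X_i$, let $\gamma_\nu(v,s)$ be $a_i$ if the edge labeled $s$ at $v$ in copy $\nu$ is incoming, and $-a_i$ if it is outgoing. On other levels let $\gamma_\nu=0$. For $v\in G$, the mean in (3.10) is at least

$$a_i(1-24K/Q)=a_{i+1}=z/2.$$

In (3.9), the left side vanishes on links, because the two ends of an edge contribute opposite amounts. On other triples with $v_1,v_2\in X_i$ it is at most $2a_i=z_*$. It is zero if $v_1,v_2$ share another level, and it is at most $2a_0=z_*$ if their levels differ. This proves the claim.

Define

$$w_\nu(v,s)=\gamma_\nu(v,s)+2Qa_0\,1_{\{v\notin G,\ s=s(v)\}},$$

and let $\bar w_\nu(v)$ be its mean over $s$. Then

$$\bar w_\nu(v)\ge z/2,\qquad w_\nu(v_\nu,s)\le\gamma_\nu(v_\nu,s)+\min(p_\nu,q_\nu).\tag{3.11}$$

For $v\in G$ the first inequality is (3.10), while for $v\notin G$ the mean is at least $2a_0-a_0\ge z/2$. The second inequality holds because $2Qa_0\le1$.

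The numbers $\bar w_\nu(v)-w_\nu(v,s)$ sum to zero over $s\in Z_Q$. Hence there is $B_\nu(v,\cdot)$ on $Z_Q$ with

$$B_\nu(v,0)=0,\qquad B_\nu(v,s+1)-B_\nu(v,s)=\bar w_\nu(v)-w_\nu(v,s).$$

Moreover $|B_\nu|\le2\sum_s|w_\nu(v,s)|\le6Qa_0=3/16$. Set

$$\beta_\nu=B_\nu(v_\nu,r),\qquad\alpha=-B_1(v_1,s)-B_2(v_2,s).$$

These variables have the prescribed ranges and information, and $|\alpha+\beta_1+\beta_2|\le3/4$.

If $r=s$, the left side of (3.1) is zero. Otherwise $e_0=1$. So (3.1) holds.

If $r\ne s+1$, then $e_1=1$, and the right side of (3.2) is at least $1/4\ge z$. If $r=s+1$, then by (3.11) and (3.9) the right side is

$$z_*+\sum_{\nu=1}^2\big[\min(p_\nu,q_\nu)+\bar w_\nu(v_\nu)-w_\nu(v_\nu,s)\big]\ \ge\ z_*+z-\gamma_1(v_1,s)-\gamma_2(v_2,s)\ \ge\ z .$$

So (3.2) holds as well.

**Conclusion.** With $\tau=0$ we have a feasible recourse function of cost zero, which proves (a). Let $u^L$ be the same function with $\tau=2a_L1_{x_1\in X_L}$. It violates (3.3) only on links of level $L$, whose probability is at most $1/n_L\le1/T(L)$. Its expected cost is at most

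$$-\frac{\omega a_0}L=-\frac1{64L^3Q^2}=-2^{-30}L^{-7}.$$

This proves (b). ∎

**C. A single problem.** Let $\xi_0,\dots,\xi_7$ be independent and uniform on $[0,1]$. Use $\xi_0$ to choose $L\in\{2,4,8,\dots\}$, each value having probability $1/L$. Given $L$, convert $\xi_1,\dots,\xi_7$ separately into the seven observations of model $L$, and use the costs of that model. Each variable sees $\xi_0$ and the $\xi_j$ corresponding to the observations it saw before. Call this problem $\mathbf P^*$.

**THEOREM 3.** *Problem $\mathbf P^*$ has optimal value zero and the following properties.*

(a) *It has an exact summable multiplier.*

(b) *Let $0<\varepsilon\le2^{-39}$ and $H=T(\lceil\varepsilon^{-1/8}/32\rceil)$. There is an event $\Omega$ with $\sigma(\Omega)\le1/H$ such that every $\varepsilon$-multiplier satisfies $E\{y_{11}1_\Omega\}\ge\varepsilon$, where $y_{11}$ is the component belonging to* (3.3). *In particular,*

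$$\|y_{11}\|_p\ge\varepsilon H^{1-1/p}\qquad(1<p\le\infty).$$

(c) *The estimates* (1.3) *hold.*

*Proof.* Let $\mathcal G$ be generated by $L$ and the seven finite observations. For $u\in\mathcal U$, independence shows that $E\{u\mid\mathcal G\}$ defines a recourse function in each finite model. Conditioning preserves feasibility and expected cost. It also preserves the expectation in (1.1) when $y$ is $\mathcal G$-measurable. Hence $\min\mathbf P^*=0$. Furthermore, if $y$ equals $y^L$ in model $L$, then

$$\Phi(y)=\sum_LL^{-1}\Phi_L(y^L),\tag{3.12}$$

where $\Phi_L$ is the dual function of that model.

Each finite model is an ordinary linear program and has an exact multiplier $\bar y^L$. The strictly feasible point of part A has cost at most $21/2$ and slack at least $1/4$. Substituting it in (1.1) gives $\sum_iE\{\bar y_i^L\}\le42$. The $\bar y^L$ therefore combine into a summable function, which is an exact multiplier by (3.12). This proves (a).

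Next fix $L$. Use $u^L$ in model $L$ and a feasible function of cost zero in all other models. The expected cost is at most $-2^{-30}L^{-8}$. Only (3.3) is violated, by at most $1$, on an event $\Omega_L$ of probability at most $1/T(L)$. Hence every summable $y\ge0$ satisfies

$$\Phi(y)\le-2^{-30}L^{-8}+E\{y_{11}1_{\Omega_L}\}.\tag{3.13}$$

For (b), take the largest admissible $L$ with $2^{-30}L^{-8}\ge2\varepsilon$. It exists and is at least $\varepsilon^{-1/8}/32$. Apply (3.13), and then Hölder's inequality.

For the lower bound in (c), take the least admissible $L\ge\log^*M+7$. Then $8\le L\le16\log^*M$ and $M\le T(L-1)$, so that $T(L)\ge2^{31}L^8M$. By (3.13),

$$\delta(M)\ge2^{-30}L^{-8}-M/T(L)\ge2^{-31}L^{-8}.$$

For the upper bound, each scenario of model $L$ has probability at least $(Ln_L)^{-4}Q^{-3}\ge n_L^{-11}$. By (3.4),

$$\bar y^L_i\le42\,n_L^{11}\le2^{n_L}\le T(65L+1).$$

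Let $L_0$ be the least admissible $L$ with $T(65L+1)>M$, so that $\log^*M\le66L_0$. Use $\bar y^L$ for $L<L_0$ and zero for $L\ge L_0$. In model $L$ we have $\Phi_L(0)\ge-2\omega/L\ge-L^{-5}$. Thus (3.12) gives

$$\delta(M)\le\sum_{L=L_0,2L_0,\dots}L^{-6}\le2L_0^{-6}.\qquad∎$$

## 4. Sampling and special structures

**A. An unknown distribution.** For nested problems with independent stages and a fixed horizon, standard regularity conditions give sample sizes polynomial in the inverse accuracy; see Shapiro [15]. Without nesting this fails for every method of estimation. The proof is the usual comparison of two mixtures.

**THEOREM 4.** *Keep the constraints, pattern and cost function of $\mathbf P^*$, but allow any law $\sigma$ on $[0,1]^8$ with independent coordinates. There is $\kappa>0$ such that, for every $n\ge2$ and every estimator of the optimal value based on $n$ independent draws of $\xi$, some such law makes the error at least $\kappa(\log^*n)^{-7}$ with probability at least $1/3$.*

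*Proof.* Take the least admissible $L$ with $T(L)\ge n^2$, so that $L\le2(\log^*n+2)$. Condition $\xi_0$ to select this model, and put $\eta=2^{-30}L^{-7}$.

For $Y\subset X_L$ with $|Y|=n_L/2$, modify the laws of $x_1,x_2$ within the top level, keeping the probability of that level unchanged. Under $\sigma_Y$ both are uniform on $Y$ there. Under $\sigma'_Y$ the first is uniform on $Y$ and the second on its complement. In both cases, keep the conditional law of each $\xi_j$ given its finite observation unchanged.

Property (3.6) still holds under $\sigma_Y$, because the permutations on $X_L$ are identities. The proof of Theorem 2(a) therefore applies, and the optimal value is zero. Under $\sigma'_Y$, links of level $L$ have probability zero. Then $u^L$ is feasible, and the optimal value is at most $-\eta$.

Choose $Y$ uniformly at random and draw the sample. Condition on the levels of all sampled points. At most $2n$ of these points lie in $X_L$. In either experiment, the probability of a repetition among them is at most $4n^2/n_L\le1/3$, by (3.4). Given no repetition, they form, by symmetry, a uniformly random sequence of distinct points of $X_L$. The rest of the sample is generated identically in the two experiments.

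The two sample laws thus differ by at most $1/3$ in total variation. So the event that the estimate exceeds $-\eta/2$ has probability at most $2/3$ in the first experiment or at least $1/3$ in the second. In either case some $Y$ gives an error of at least $\eta/2$ with probability at least $1/3$. ∎

**B. One missing observation.** The lower bounds do not require any decision to be poorly informed.

**COROLLARY 1.** *Theorem 3*(b) *and the lower bound in* (1.3) *hold for a problem of type* **P** *in which every decision sees seven of the eight observations.*

*Proof.* Each variable of $\mathbf P^*$ misses some observations $\xi_{j_1},\dots,\xi_{j_h}$, with $h\ge1$. Replace it by copies $u^1\le\dots\le u^h$ with the same range, where $u^i$ misses only $\xi_{j_i}$. In the cost and in $Au\le0$, use $u^h$ where the coefficient is positive and $u^1$ where it is negative. Slightly separating the copies of a strictly feasible point shows that the new system is strictly feasible.

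Given feasible copies, take the essential supremum of $u^1$ successively over $\xi_{j_2},\dots,\xi_{j_h}$. By induction, the result has the information of the original variable and lies between $u^1$ and $u^h$. These results form a feasible function for $\mathbf P^*$ of no greater cost. Conversely, any recourse function for $\mathbf P^*$ can be copied without changing its cost or its violations. Hence the optimal value is still zero, and (3.13) still holds. ∎

**C. Four observations.** Fewer observations suffice for a tower of logarithmic height.

**COROLLARY 2.** *There are fixed constraints and a pattern on four observations for which any $M$ valid in Theorem 1*(b) *satisfies $M\ge T(\lfloor\kappa\log(1/\varepsilon)\rfloor)$ for all small $\varepsilon$, where $\kappa>0$.*

*Proof.* Repeat the proof of Theorem 2 with $K=64$ fixed, $L$ any even integer, and $\omega=1/(2L^3Q)$. Inequality (3.8) now gives $\zeta_{i+1}\le\zeta_i+L^2Q\Pi$, so the optimal value is again zero. Since $a_L\ge2^{-L}a_0$, the function $u^L$ has cost at most $-4^{-L}$ for large $L$.

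The observations $s_1,s_2,r$ now range over a set independent of $L$, and they can be eliminated. Replace each variable by one copy for each joint value of those among them that it sees. Write each inequality for all their values, and weight the costs by the corresponding probabilities. This leaves a fixed, strictly feasible system on $x_1,\dots,x_4$, for which model $L$ has

$$\delta(M)\ge4^{-L}-M/T(L).$$

Take the largest even $L$ with $4^{-L}\ge2\varepsilon$. For small $\varepsilon$, the condition $\delta(M)\le\varepsilon$ then forces $M\ge4^{-L}T(L)/2\ge T(L-1)$. ∎
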